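# A Re-solving Heuristic with Cube-Root Loss for Revenue Management with Generic Fares and Arbitrary Monotone Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Re-solving heuristics have bounded regret on every fixed revenue management network. The bound relies on linear constraints and can be exponential in the size of the network, and the best regret that holds uniformly over networks is of order $\sqrt T$ per customer class. We show that generic fares remove this barrier. Consider $n$ classes with unit-rate Poisson arrivals over a horizon $T$, and any downward-closed constraint or nondecreasing cost on sales, convex or not. The fares are then drawn independently from densities on $[0,1]$ bounded by $\phi$, and are revealed to the firm. A heuristic that solves the offline problem for $O(\log T)$ demand samples has expected regret $O(n(\phi T)^{1/3}\log^2T)$, with an absolute constant. The result extends to unequal rates and to several service options per class. As a uniform bound it is optimal up to the logarithms, already for one linear resource. Policies that follow the deterministic linear program can lose $\Omega(n\sqrt T)$ even with generic fares.

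## 1. Introduction

In the quantity-based network revenue management (NRM) problem, a firm owns perishable resources and receives requests over a finite horizon. Each request belongs to a class, which determines its fare and the resources it uses. The firm must accept or reject each request on arrival. Dynamic programming is impractical for large networks, so heuristics are judged by their *regret*: the expected shortfall from the revenue available when demand is known in advance.

Two features of applications are poorly covered by the existing regret theory. First, the network may be large compared with the demand of any one class. Second, feasibility need not be linear. Delivery orders must fit into vehicle routes, cargo must fit into containers, and an airline may overbook or change aircraft after taking bookings. This paper gives a guarantee that is unaffected by either feature.

### 1.1 Bounded regret and its hidden constant

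The deterministic linear program (DLP) replaces demand by its mean. Static controls derived from it lose $O(\sqrt T)$ (Gallego and van Ryzin 1997). Re-solving once gives $o(\sqrt T)$ (Reiman and Wang 2008), and re-solving frequently gives $O(1)$ if the DLP is nondegenerate (Jasin and Kumar 2012). Bumpensanti and Wang (2020) showed that frequent re-solving can lose $\Theta(\sqrt T)$ under degeneracy. They restored an $O(1)$ bound for all capacities by combining infrequent re-solving with thresholding. Arlotto and Gurvich (2019) obtained bounded regret for one resource, and Vera and Banerjee (2021) obtained it for networks by a different method.

The network results use the fact that optimal LP solutions are Lipschitz in the right-hand side. The Lipschitz constant depends on the consumption matrix, and so does the regret bound. This dependence is unavoidable. Li and Zhang (2026) report a construction, due to Zhang, in which every policy has regret exponential in the number of resources at a suitable horizon. Under nonconvex constraints, optimal solutions need not even be continuous in demand.

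We ask whether a policy can improve on $\sqrt T$ with no stability assumption on the offline problem. For worst-case fares it cannot. For fares with a small amount of randomness it can, and we determine the rate.

### 1.2 Main contributions

We propose *Sampled Re-solving with Thresholding* (SRT). At geometrically spaced times, SRT draws one sample of the remaining demand and solves the offline problem for that sample. It opens a class if the solution serves at least half of the class's expected remaining demand. Throughout, there are finitely many classes, arrivals are Poisson with known constant rates, and fares lie in $[0,1]$. We state the results here for unit rates and accept/reject decisions.

Our first result holds for every fare vector and every nondecreasing cost. Let $G(\eta)$ be the expected increase in the hindsight optimum when each fare is shifted by an independent $\pm\eta$. Theorem 1 shows that, for every $\eta\in(0,1]$,
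$$
\text{regret of SRT}\ \le\ G(\eta)+O(n\log^3T/\eta).
$$
Thus the cost of not knowing *demand* is controlled by the sensitivity of the offline *value* to *fares*. No condition number appears.

If the fares are drawn independently with densities at most $\phi$ after the constraints are fixed, then $G(\eta)$ is quadratic in $\eta$ on average. This gives expected regret $O(n(\phi T)^{1/3}\log^2T)$ (Theorem 2). The capacities may be degenerate, and there may be any number of constraints.

Theorem 3 gives a lower bound of $\Omega(n(\phi T)^{1/3})$ for all policies. Its instances have one resource, and their size grows with $T$. Proposition 1 shows that policies following the DLP do not attain the cube-root rate. For comparison, Proposition 3 treats random capacities in place of random fares.

| Setting | Regret | Source |
|---|---|---|
| Fixed linear network, $T\to\infty$ | $O(1)$, network-dependent constant | Bumpensanti and Wang (2020) |
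| Any monotone cost, worst-case fares | $\tilde\Theta(n\sqrt T)$ | Theorems 1 and 3 |
| Any monotone cost, generic fares | $\tilde\Theta(nT^{1/3})$ | Theorems 2 and 3 |
| DLP-based policies, generic fares | $\Omega(n\sqrt T)$ on some networks | Proposition 1 |
| $m$ resources, short 0/1 itineraries, generic capacities | logarithmic per resource | Proposition 3 |

For a fixed linear network and a sufficiently long horizon, the known $O(1)$ bounds remain stronger than ours. To our knowledge, Theorem 2 is the first bound below $\sqrt T$ that is uniform over all downward-closed constraints.

### 1.3 Other related work

Sampling demand inside an LP goes back to Talluri and van Ryzin (1999). Besbes et al. (2022) and Chen et al. (2023) analyze policies that simulate future arrivals. The threshold of one half appears in Arlotto and Gurvich (2019) and Vera and Banerjee (2021). Our decomposition of regret over epochs follows Bumpensanti and Wang (2020) and is a batched form of Vera and Banerjee's compensated coupling. Li et al. (2024) study infrequent re-solving with unknown rates.

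For nonlinear objectives, Agrawal and Devanur (2015) obtain square-root rates under convexity. Banerjee and Freund (2024) obtain bounded regret when offline solutions satisfy a Lipschitz condition. Freund and Zhao (2023) obtain it for overbooking on one resource.

Our model of generic fares is the bounded-density model of Beier and Vöcking (2006), a form of smoothed analysis (Spielman and Teng 2004). The proof draws on three ideas from probability and learning theory:

- $G(\eta)$ is an offset Rademacher complexity, in the spirit of Liang et al. (2015).
- The passage from sampled to actual demand uses the change of measure behind the bounds of Russo and Zou (2016) and Xu and Raginsky (2017).
- Lemma 1 is a logistic analogue of a Gaussian inequality of Vitale (1996). Grünwald and Mehta (2019) develop related links between such sums and Rademacher complexity.

### 1.4 Notation

Write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Vector inequalities and the maximum $\vee$ are coordinatewise, and logarithms are natural. The symbol $\varepsilon$ denotes an array of independent uniform signs, independent of everything else. Let $\sigma(x)=1/(1+e^{-x})$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise, and $\tilde\Theta$ hides powers of $\log T$.

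## 2. Problem Formulation and Approximations

Class $j\in[n]$ arrives according to a Poisson process $\Lambda_j(t)$ with known rate $\lambda_j>0$ on $[0,T]$. The processes are independent. Each customer is irrevocably rejected or served by one of $d$ options, and option $a$ earns $r_{ja}\in[0,1]$. Let $z_{ja}$ count these sales, and put $|z|_j=\sum_a z_{ja}$. The firm's profit is
$$
r\cdot z-g(z).
$$
We assume only that $g:\mathbb R_+^{nd}\to[0,\infty]$ is nondecreasing and lower semicontinuous, with $g(0)=0$. A policy $\pi$ knows $r,\lambda,g,T$ and is non-anticipating. Its expected profit is $v^\pi$, and $v^*=\sup_\pi v^\pi$.

*Linear NRM* is the case $d=1$ with $g(z)=0$ if $Az\le C$ and $g(z)=\infty$ otherwise. Here $A\in\mathbb R_+^{m\times n}$ has columns $A_j$.

Any nondecreasing cost $g_0$ on integer vectors with $g_0(0)=0$ is covered by taking $g(z)=g_0(\lceil z\rceil)$. This includes arbitrary downward-closed feasible sets, fixed charges, and expected overbooking penalties. With $d>1$, the model includes upgrades and assignment to warehouses or machines.

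### 2.1 Asymptotic framework and generic fares

Let $\lambda_{\min}=\min_j\lambda_j$ and define
$$
k=\lambda_{\min}T,\qquad \rho=\sum_j\lambda_j/\lambda_{\min}.
$$
Thus $k$ is the smallest expected demand of a class, $\rho k$ is the total expected demand, and $\rho\ge n$. We assume $k\ge3$. With unit rates, $k=T$ and $\rho=n$. Our bounds hold for each finite instance, so $n$ and $g$ may vary with $T$.

**Definition 1.** The fares are *$\phi$-generic* if the $r_{ja}$ are independent, each with a density on $[0,1]$ bounded by $\phi$. They are drawn once, after $g,\lambda,T$ are fixed and independently of the arrivals. The firm observes them before selling begins.

For example, each fare may be uniform on an arbitrarily placed interval of length $1/\phi$.

### 2.2 Upper bound approximations

For any real fare array $r$, the hindsight optimum is
$$
V^{\rm HO}(r)=\max\{r\cdot z-g(z):z\ge0,\ |z|\le\Lambda(T)\},\qquad v^{\rm HO}(r)=\mathbb E\,V^{\rm HO}(r).
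$$
The *regret* of $\pi$ is $v^{\rm HO}-v^\pi$. It bounds the revenue loss $v^*-v^\pi$ from above. The *gain from fare shocks* is
$$
G(\eta)=\mathbb E_\varepsilon\,v^{\rm HO}(r+\eta\varepsilon)-v^{\rm HO}(r).
$$
It is nonnegative because $v^{\rm HO}$ is convex in $r$, whether or not $g$ is convex.

In linear NRM, the DLP at time $t$ with remaining capacity $C(t)$ is
$$
\max\{r\cdot y: Ay\le C(t),\ 0\le y\le\lambda(T-t)\}.
$$
Its value at time zero satisfies $v^{\rm DLP}\ge v^{\rm HO}$.

## 3. Deterministic Re-solving in Large Networks

Call a policy *DLP-based* if it accepts class $j$ at time $t$ only when, at some time $t'\le t$, the DLP has optimal resource prices $p$ with $r_j\ge A_j\cdot p$. This includes DLP bid-price control. By complementary slackness, it also includes every policy that rejects a class whose most recent DLP allocation is zero. The heuristics of Jasin and Kumar (2012) and Bumpensanti and Wang (2020), and the LP-based selector of Vera and Banerjee (2021), are of this kind.

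Consider a hub leg and $s=\lceil24\sqrt T\rceil$ spoke legs, where $T$ is a large integer. Each spoke has capacity $T$, and the hub has capacity $(s-4)T$. Class $l\in[s]$ uses spoke $l$ and the hub, with a fare in $[1/2,1]$. Class $0$ uses only the hub, with a fare in $[1/4,1/2)$. All rates equal one, and $n=s+1$.

**Proposition 1.** *On this network, for all fares in the stated ranges, every DLP-based policy satisfies $v^*-v^\pi=\Omega(n\sqrt T)$.*

The DLP expects every spoke to sell out, so it expects the hub to be congested. In fact each spoke has order $\sqrt T$ unsold seats on average, and together these leave the hub with spare capacity. Generic fares do not correct this bias. The proof is in Appendix B.1.

## 4. A Re-solving Heuristic with Cube-Root Loss

### 4.1 Definition of the SRT algorithm

Set $K=\lceil8d\log k\rceil$ and $\tau_u=(1-\frac1{8d})^uT$. Epoch $u$ is the interval $(T-\tau_u,T-\tau_{u+1}]$.

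**Algorithm 1: Sampled Re-solving with Thresholding.** For $u=0,\dots,K-1$:

1. Let $s_u$ be the sales so far and $\mu=\lambda\tau_u$. Draw fresh independent $N'_j\sim\mathrm{Poisson}(\mu_j)$.
2. Find $z'$ maximizing $r\cdot z-g(s_u+z)$ over $z\ge0$, $|z|\le N'$.
3. If $|z'|_j<\mu_j/2$, close class $j$ for the epoch.
4. Otherwise choose an option $a$ maximizing $z'_{ja}$. Use it to serve the first $\lfloor\mu_j/(4d)\rfloor$ class $j$ arrivals of the epoch, and reject the rest.

Reject all arrivals after the last epoch. Break ties by any fixed measurable rule.

Sales in an epoch never exceed $z'$, so the cost stays finite. The algorithm does not need to know $\phi$. In linear NRM it solves $O(\log k)$ linear programs. For general $g$, it needs an exact solver for the offline problem, which may be computationally hard.

A heuristic calculation with unit rates suggests the exponent. A choice between two plans that differ by $\Delta$ sales can be postponed until about $\Delta$ time units remain. Their values are then uncertain by about $\sqrt\Delta$. With generic fares, a plan at distance $\Delta$ from the best one is typically worse by at least about $\Delta^2/T$. Mistakes are therefore likely only when $\Delta\lesssim T^{2/3}$, and they cost at most about $T^{1/3}$.

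### 4.2 Analysis of the SRT policy

**Theorem 1.** *For every instance of the model in Section 2 and every $0<\eta\le d\log k$,*
$$
v^{\rm HO}-v^{\rm SRT}\le G(\eta)+O\!\left(\frac{d^3\rho\log^3k}{\eta}\right).
$$

**Theorem 2.** *For every instance of the model in Section 2 with $\phi$-generic fares,*
$$
\mathbb E_r\big[v^{\rm HO}-v^{\rm SRT}\big]=O\big(d^{7/3}\rho\,(\phi k)^{1/3}\log^2k\big).
$$

For fixed $d$ and $\phi$, the regret per expected request is thus $O(k^{-2/3}\log^2k)$, whatever the size or structure of the system. By Markov's inequality, $1/\delta$ times this bound holds with probability at least $1-\delta$ over the fares.

We outline the proof of Theorem 1. Let $W_u$ be the best total profit available if the firm follows SRT until epoch $u$ begins and then learns all remaining demand. Thus $W_0=V^{\rm HO}$, and $W_u$ is nonincreasing in $u$. For a given epoch, define
$$
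f(z)=r\cdot z-g(s_u+z),\qquad H^\gamma(N)=\mathbb E_\varepsilon\max_{z\ge0,\,|z|\le N}\{f(z)+\gamma\varepsilon\cdot z\},\qquad H=H^0 .
$$
If $N$ is the actual remaining demand, then $W_u=r\cdot s_u+H(N)$.

**Proposition 2.** *Let $u<K$ and $0<\gamma\le1$, and suppose $\lambda_{\min}\tau_u\ge48d(\log k)/\gamma$. Conditional on the history before epoch $u$,*
$$
\mathbb E[W_u-W_{u+1}]\le\mathbb E[H^\gamma(N)-H(N)]+150\,d\rho(\log k)/\gamma .
$$

The proof does not show that the solutions for sampled and actual demand are close, and they may be far apart. It encodes the epoch's commitments in a random string of signs. These commitments can overfit the sample only to the extent that the string carries information about it. Lemma 1 charges that information to the gain from fare shocks.

The state $s_u$ depends on the fares, so the fares need not be generic for the remaining problem. We avoid this difficulty by comparing each remaining problem with the original one, which contains all of its solutions. Appendix A gives the complete proofs.

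### 4.3 Revisiting linear networks

On the network of Section 3, with fares independent and uniform on the stated ranges, SRT has expected regret $O(nT^{1/3}\log^2T)$. Every DLP-based policy loses $\Omega(n\sqrt T)$.

Theorem 1 also covers two deterministic regimes with $d=1$.

- For all fares, $G(\eta)\le\eta\rho k$. Hence the regret is $O(\rho\sqrt k\log^{3/2}k)$.
- The edges of the polytopes $\{Az\le C,\ 0\le z\le N\}$ have finitely many directions, determined by $A$. If $r$ is orthogonal to none of them, shocks of some size $\eta_0(A,r)\in(0,1]$ never change the optimal vertex. Then $G(\eta_0)=0$, and the regret is $O(\rho\log^3k/\eta_0)$ for all capacities.

## 5. Optimality of the Rate and the Role of Capacities

### 5.1 Lower bound for all policies

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. For every $\phi\ge2$ and $T\ge\phi^2/c_0$, there is a linear NRM instance with one resource, $n=\Theta((T/\phi^2)^{1/3})$ unit-rate classes and $\phi$-generic fares such that*
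$$
\mathbb E_r[v^{\rm HO}-v^*]\ge c_0\,n(\phi T)^{1/3}.
$$

Independent copies give the same bound for every multiple of $n$. Theorem 2 therefore has the right dependence on $n$, $\phi$ and $T$ in this range, up to $\log^2T$. Taking $\phi$ of order $\sqrt T$ shows that worst-case fares force regret $\Omega(n\sqrt T)$.

The instance has many classes with large requests and many with small requests. With constant probability, one small class is marginal. It arrives too slowly to offset the late fluctuations of the large classes. The proof is in Appendix B.2.

### 5.2 Upper bound for generic capacities

Bumpensanti and Wang (2020) observed numerically that the regret of frequent re-solving has narrow peaks at degenerate capacities. The next result bounds the average over capacities. Let FR re-solve the DLP at every arrival and accept class $j$ with probability $y_j/(\lambda_j(T-t))$.

**Proposition 3.** *Consider linear NRM with $A\in\{0,1\}^{m\times n}$, between one and $L$ resources per class, and any fares in $[0,1]$. Let $\nu_l=\sum_jA_{lj}\lambda_j>0$. Suppose the capacities are independent nonnegative integers with $\max_i\mathbb P(C_l=i)\le\phi/(\nu_lT)$, where $\phi\ge1$. Then*
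$$
\mathbb E_C[v^{\rm DLP}-v^{\rm FR}]=O\big(\phi Lm\log(2+\rho k/m)\big).
$$

For fixed $\phi$, this assumption spreads each capacity over a constant fraction of its expected demand. It excludes capacities tuned closely to demand, which Theorem 2 allows. The proof is in Appendix B.3.

## 6. Conclusion and Discussion

With generic fares, sampled re-solving has regret of order $T^{1/3}$ per unit-rate class, up to logarithms, under every nondecreasing cost. No policy has a smaller uniform exponent. The guarantee comes from an inequality that bounds the regret by the gain from small fare shocks, without any stability of optimal solutions.

Several questions remain open. The lower bound uses request sizes and a number of classes that grow with $T$, so it does not settle the exponent for 0/1 networks or for a fixed number of classes. It also concerns regret against hindsight, and the loss against the optimal online policy may be smaller. Finally, Theorem 2 does not cover constraints chosen after the fares are observed, although Theorem 1 still applies to them.

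## Appendix A. Proofs for Section 4

Throughout this appendix, $c=\log k\ge1$.

### A.1 Proof of Theorem 1

Let $\gamma=\eta/(2K)\le1$, let $\Pi$ be the realized profit of SRT, and let $R=\mathbb E[W_0-\Pi]$. We have $W_u\ge\Pi$ for all $u\le K$.

*Late epochs.* In each epoch, monotonicity of $g$ and optimality of $z'$ give
$$
g(s_{u+1})-g(s_u)\le g(s_u+z')-g(s_u)\le r\cdot z'\le\|N'\|_1 .
$$
Hence $W_u-\Pi$ is at most the total remaining demand plus the sizes of all samples from epoch $u$ onward. Summing a geometric series,
$$
\mathbb E[W_u-\Pi]\le(1+8d)\rho\lambda_{\min}\tau_u. \tag{1}
$$
In particular, $R$ is finite.

Let $u^*$ be the first index with $\lambda_{\min}\tau_{u^*}<48cd/\gamma$. Since $\lambda_{\min}\tau_K\le1$, we have $u^*\le K$. By (1) and $K\ge8d$,
$$
\mathbb E[W_{u^*}-\Pi]\le432\,cd^2\rho/\gamma\le54Kcd\rho/\gamma. \tag{2}
$$

*Early epochs.* Fix $u<u^*$. Since $H^\gamma$ is convex in $\gamma$,
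$$
H^\gamma(N)-H(N)\le\frac{H^\eta(N)-H(N)}{2K}.
$$
If $|z|\le N$, then $|s_u+z|\le\Lambda(T)$. Also, $\mathbb E_\varepsilon[\varepsilon\cdot s_u]=0$. Therefore
$$
r\cdot s_u+H^\eta(N)\le\mathbb E_\varepsilon V^{\rm HO}(r+\eta\varepsilon).
$$
Subtracting $W_u$ and taking expectations gives
$$
\mathbb E[H^\eta(N)-H(N)]\le G(\eta)+\mathbb E[W_0-W_u]\le G(\eta)+R.
$$

Sum Proposition 2 over the at most $K$ early epochs and add (2):
$$
R\le\tfrac12\big(G(\eta)+R\big)+204Kcd\rho/\gamma .
$$
Thus $R\le G(\eta)+816K^2cd\rho/\eta$. Since $K\le9dc$, the theorem follows. ∎

### A.2 Proof of Proposition 2

Condition on the history before the epoch. The sample $N'$ and the actual remaining demand $N$ are independent Poisson vectors with mean $\mu$. Put
$$
\kappa=\lambda_{\min}\tau_u\le k,\qquad \theta=\frac{16cd}{\gamma\kappa}\le\frac13,\qquad \hat N=N\vee(\mu/4).
$$

**Step 1: Encode the commitments.** For $i=(j,a)\in I=[n]\times\{0,\dots,d\}$, define
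$$
h_{j0}(z)=5-8|z|_j/\mu_j,\qquad h_{ja}(z)=8dz_{ja}/\mu_j-3\quad(a\ge1).
$$
If SRT closes class $j$, then $h_{j0}(z')\ge1$. If it opens class $j$ with option $a$, then $h_{ja}(z')\ge1$. Moreover,
$$
h_{j0}(z)\ge-1\iff|z|_j\le3\mu_j/4,\qquad h_{ja}(z)\ge-1\iff z_{ja}\ge\mu_j/(4d). \tag{3}
$$

For $o\in\{-1,1\}^I$, let $q(o\mid z)=\prod_i\sigma(c\,o_ih_i(z))$.

For the analysis only, draw a string $O\in\{-1,1\}^I$ whose coordinates are independent given $N'$, as follows:

- If $h_i(z')\ge1$, set $O_i=1$.
- If $h_i(z')<-1$, set $O_i=-1$.
- Otherwise, set $O_i=1$ with probability $\sigma(ch_i(z'))$.

The pair $(N',O)$ is independent of $N$. Let $\tilde q(o\mid N')$ be the conditional law of $O$, and let $\pi(o)$ be its marginal law. In the two deterministic cases, the corresponding factor of $q(O\mid z')$ is at least $\sigma(c)\ge e^{-1/k}$. Hence
$$
\log q(O\mid z')\ge\log\tilde q(O\mid N')-2nd/k. \tag{4}
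$$

For $\alpha>0$, define
$$
\Phi_\alpha(o,N)=\max\big\{\alpha f(z)+\log q(o\mid z):\ z\ge0,\ |z|\le\hat N,\ h_i(z)\ge-1\text{ whenever }o_i=1\big\}.
$$
By (3), the domain has a smallest point $z^o$. Its entries are $0$ or $\mu_j/(4d)$, so $|z^o|\le\mu/4$, and it does not depend on $N$. The point $z'$ is feasible for $\Phi_\alpha(O,N')$. Thus $\pi(o)>0$ implies $g(s_u+z^o)<\infty$, and $\Phi_\alpha(o,N)$ is then finite for all $N$.

For such $o$, the function $\Phi_{2\theta}(o,\cdot)$ is nondecreasing. If $N_j$ falls by one, we can restore feasibility by reducing class $j$ sales by at most one in total, while staying above $z^o$. This lowers $f$ by at most one, because $g$ is nondecreasing. It changes $\log q$ by at most $16cd/\kappa=\gamma\theta$, because $\log\sigma$ is 1-Lipschitz. So the increments of $\Phi_{2\theta}(o,\cdot)$ are at most $3\theta\le1$.

Write $\bar\Phi(o)=\mathbb E\,\Phi_{2\theta}(o,N)$. Since $\sum_j\mu_j=\rho\kappa$, Lemma 2 gives
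$$
\mathbb E\exp\{\Phi_{2\theta}(o,N')-\bar\Phi(o)\}\le\exp(9\theta^2\rho\kappa). \tag{5}
$$

**Step 2: Pass from the sample to actual demand.** By Jensen's inequality and (5),
$$
\begin{aligned}
\mathbb E\left[\Phi_{2\theta}(O,N')-\bar\Phi(O)+\log\frac{\pi(O)}{\tilde q(O\mid N')}\right]
&\le\log\sum_{o:\,\pi(o)>0}\pi(o)\,\mathbb E\,e^{\Phi_{2\theta}(o,N')-\bar\Phi(o)}\\
&\le9\theta^2\rho\kappa .
\end{aligned}
$$
Independence gives $\mathbb E\,\bar\Phi(O)=\mathbb E\,\Phi_{2\theta}(O,N)$. Feasibility of $z'$ gives $\Phi_{2\theta}(O,N')\ge2\theta H(N')+\log q(O\mid z')$. Using (4) and $\mathbb EH(N')=\mathbb EH(N)$, we obtain
$$
\mathbb E\,\Phi_{2\theta}(O,N)\ge2\theta\,\mathbb EH(N)+\mathbb E\log\pi(O)-2nd/k-9\theta^2\rho\kappa. \tag{6}
$$

**Step 3: Bound $\Phi_\theta$ by fare shocks.** Apply Jensen's inequality conditional on $N$. Then drop the constraints $h_i\ge-1$ and use Lemma 1:
$$
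\mathbb E[\Phi_\theta(O,N)-\log\pi(O)\mid N]\le\log\sum_oe^{\Phi_\theta(o,N)}
\le\mathbb E_\varepsilon\max_{z\ge0,\,|z|\le\hat N}\Big\{\theta f(z)+c\sum_i\varepsilon_ih_i(z)\Big\}.
$$
The constant terms of the $h_i$ contribute zero in expectation. The right side therefore equals $\theta\,\mathbb E\Psi(w)$, where
$$
\Psi(w)=\max_{z\ge0,\,|z|\le\hat N}\{f(z)+w\cdot z\},\qquad
w_{ja}=\frac{\gamma_j}{2}\Big(\varepsilon_{ja}-\frac{\varepsilon_{j0}}d\Big),\qquad
\gamma_j=\frac{\gamma\kappa}{\mu_j}\le\gamma .
$$

Write $w=\frac12w^0+\frac1{2d}\sum_{a=1}^dw^a$. Here $w^0_{ja}=\gamma_j\varepsilon_{ja}$, and $w^a$ has entries $-\gamma_j\varepsilon_{j0}$ in column $a$ and zeros elsewhere. Each of these arrays has independent mean-zero entries in $[-\gamma,\gamma]$. Replacing such an entry by a uniform $\pm\gamma$ cannot decrease the expectation of a convex function. Since $\Psi$ is convex, $\mathbb E\Psi(w)\le\mathbb E\Psi(\gamma\varepsilon)$.

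The shocked fares are at most two, so $\mathbb E_\varepsilon\Psi(\gamma\varepsilon)\le H^\gamma(N)+2\|\hat N-N\|_1$. Lemma 3 gives $\mathbb E(\hat N_j-N_j)\le1/3$. Consequently,
$$
\mathbb E\,\Phi_\theta(O,N)\le\theta\,\mathbb EH^\gamma(N)+2\theta n/3+\mathbb E\log\pi(O). \tag{7}
$$

**Step 4: Extract a good plan.** Let $\hat z$ attain $\Phi_{2\theta}(O,N)$. It is feasible for $\Phi_\theta(O,N)$, so
$$
\theta f(\hat z)\ge\Phi_{2\theta}(O,N)-\Phi_\theta(O,N).
$$
Subtract (7) from (6). The terms $\mathbb E\log\pi(O)$ cancel. Since $2nd/(k\theta)\le n/8$ and $9\theta\rho\kappa=144cd\rho/\gamma$,
$$
\mathbb E[H(N)-f(\hat z)]\le\mathbb E[H^\gamma(N)-H(N)]+144cd\rho/\gamma+n. \tag{8}
$$

**Step 5: Follow the plan after the epoch.** Let $B_j\sim\mathrm{Poisson}(\mu_j/(8d))$ count class $j$ arrivals in the epoch, and let $y$ be the epoch's sales. By Step 1 and (3), $y\le\hat z$, and $|\hat z|_j\le3\mu_j/4$ for each closed class.

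Reduce the class $j$ entries of $\hat z$ by a total of
$$
e_j=\big(|\hat z|_j-|y|_j-(N_j-B_j)\big)^+,
$$
while staying above $y$. The resulting plan can be completed from the arrivals after the epoch. Thus
$$
W_{u+1}\ge r\cdot s_u+f(\hat z)-\sum_je_j.
$$

For a closed class, $e_j\le(3\mu_j/4-(N_j-B_j))^+$. For an open class, $e_j\le(\hat N_j-N_j)+(B_j-\mu_j/(4d))^++1$. In both cases Lemma 3 gives $\mathbb Ee_j\le2$.

Combining this with (8), $W_u=r\cdot s_u+H(N)$ and $n\le cd\rho/\gamma$ proves the proposition. ∎

### A.3 Proof of Theorem 2

Fix the arrivals and all fares except $r_{ja}$. The hindsight value is then a convex function $h$ of this fare on $\mathbb R$, with slopes in $[0,\Lambda_j(T)]$. Its symmetric second difference is nonnegative, and
$$
\int_{\mathbb R}\Big[\frac{h(x+\eta)+h(x-\eta)}2-h(x)\Big]dx=\frac{\eta^2}2\big(h'(\infty)-h'(-\infty)\big)\le\frac{\eta^2}2\Lambda_j(T).
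$$
Add the shocks one fare at a time and use the density bound. This gives
$$
\mathbb E_rG(\eta)\le\phi\eta^2d\rho k/2.
$$
Apply Theorem 1 with $\eta=(d^2/(\phi k))^{1/3}\log k$. This is at most $d\log k$, because a density on $[0,1]$ forces $\phi\ge1$. Both terms are $O(d^{7/3}\rho(\phi k)^{1/3}\log^2k)$. ∎

## Appendix B. Proofs for Sections 3 and 5

In B.1 and B.2, write $N_j=\Lambda_j(T)$.

### B.1 Proof of Proposition 1

No policy earns more than $U=r_0N_0+\sum_{l=1}^sr_l\min\{N_l,T\}$.

*A good policy.* For large $T$, we have $\mathbb E(T-N_l)^+\ge\sqrt T/3$. So $X=N_0+\sum_l\min\{N_l,T\}$ has mean at most $(s-7)T$ and variance at most $(s+1)T$. Accepting every feasible request earns at least $U-(X-(s-4)T)^+$. By Lemma 3,
$$
v^*\ge\mathbb EU-O(\sqrt T).
$$

*A DLP-based policy.* Let $t_0=10^{-4}T$ and $D=\sum_{l=1}^s\sup_{t\le t_0}|\Lambda_l(t)-t|$. Doob's inequality gives $\mathbb ED\le2s\sqrt{t_0}\le T/2$. Hence $\mathbb P(D\le T)\ge1/2$.

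Let $z_l(t)$ denote class $l$ sales by time $t$. Let $R_l$ count class $l$ rejections by time $t_0$, and put $R=\sum_{l=1}^sR_l$. For $t\le t_0$,
$$
\sum_{l=1}^s\min\{T-z_l(t),\,T-t\}\ge sT-\sum_{l=1}^sz_l(t)-D-R.
$$
If $D+R<4T$, this exceeds the remaining hub capacity. In an optimal DLP solution, some class $l\ge1$ then has slack in both its demand constraint and its spoke constraint. Every optimal hub price is therefore at least $r_l>r_0$. So all class $0$ requests up to $t_0$ are rejected.

Next, $\min\{N_l,T\}-z_l(T)\ge(R_l-(N_l-T)^+)^+$. Given the history at $t_0$, the event $N_l-\Lambda_l(t_0)\le T-t_0$ has probability at least $1/3$ for large $T$. On that event, $(N_l-T)^+\le|\Lambda_l(t_0)-t_0|$. The conditional expectation of $\sum_l(\min\{N_l,T\}-z_l(T))$ is thus at least $(R-D)^+/3$.

On $\{D\le T\}$, either $R\ge3T$ or all early class $0$ requests are rejected. All fares are at least $1/4$, and $\Lambda_0$ is independent of $D$. Hence
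$$
\mathbb EU-v^\pi\ge\tfrac18\,\mathbb E\min\{\Lambda_0(t_0),2T/3\}=\Omega(T).
$$
Since $n=\Theta(\sqrt T)$, the result follows. ∎

### B.2 Proof of Theorem 3

Let $M=\lfloor(T/(300000\,\phi^2))^{1/3}\rfloor$ and $q=\phi M$. By taking $c_0$ small, we may assume that $M$ exceeds any given absolute constant. There are $n=2M$ classes:

- $M$ large classes use $a_j=q$ units and have fares uniform on $[1/2,1]$.
- $M$ small classes use $a_j=1$ unit and have fares uniform on $[0,1/\phi]$.

The capacity is $C=(qM+M-\frac12)T$.

Consider the event that one small class, denoted $*$, has a fare $p\in[\frac1{8q},\frac1{4q}]$ and all other small fares are at least $\frac1{2q}$. Its probability is $\frac18(1-\frac1{2M})^{M-1}\ge\frac1{16}$. Regret is always nonnegative, so it suffices to fix fares in this event. Then $r_j\ge2pa_j$ for all $j\ne*$.

The revenue of a feasible sales vector $z$ is $pC+\sum_{j\ne*}(r_j-pa_j)N_j-Y(z)$, where
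$$
Y(z)=p(C-a\cdot z)+\sum_{j\ne*}(r_j-pa_j)(N_j-z_j).
$$
Put $\xi=\sum_{j\ne*}a_j(N_j-T)$ and $v=\sum_{j\ne*}a_j^2$. Then $Mq^2\le v\le2Mq^2\le T/150000$. Since
$$
\xi+z_*-T/2=\sum_{j\ne*}a_j(N_j-z_j)-(C-a\cdot z),
$$
we have
$$
Y(z)\ge p\,|\xi+z_*-T/2|. \tag{9}
$$

*Hindsight.* If $\xi\le T/2$, accept all requests of classes $j\ne*$ and fill the remaining capacity with class $*$ as far as its demand permits. Otherwise reject class $*$ and shed $\xi-T/2$ further units, taking large classes first. Let $S$ be the total demand of the small classes. This plan has
$$
Y\le\frac{(|\xi|-T/4)^++(3T/4-N_*)^+}{q}+(S-C)^+.
$$
We have $\mathbb E\xi^4\le4v^2T^2$ and $(|x|-b)^+\le x^4/b^3$. Applying Lemma 3 to the other two terms gives
$$
\mathbb EY\le\frac{256v^2}{qT}+1\le\frac v{576q}+1. \tag{10}
$$

*Online policies.* Let $\tau=v/36\in[1,T]$, and let $\zeta$ be the contribution to $\xi$ from the last $\tau$ time units. For an independent copy $\zeta'$, the difference $X=\zeta-\zeta'$ satisfies $\mathbb EX^2=2v\tau$ and $\mathbb EX^4\le14v^2\tau^2$. By the triangle and Hölder inequalities, for every real $y$,
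$$
\mathbb E|y+\zeta|\ge\tfrac12\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{2(\mathbb EX^4)^{1/2}}\ge\frac{\sqrt{v\tau}}3 .
$$
Condition on the history at time $T-\tau$. Later sales of class $*$ have expectation at most $\tau$. By (9), every policy has
$$
\mathbb EY\ge p\big(\sqrt{v\tau}/3-\tau\big)=pv/36\ge v/(288q).
$$

Subtracting (10), the regret is at least $Mq/576-1$. Since $n=2M$ and $q=\Theta((\phi T)^{1/3})$, the theorem follows. ∎

### B.3 Proof of Proposition 3

For $b\in\mathbb R^m$, define
$$
V(b)=\min_{p\in[0,1]^m}\Big\{p\cdot b+\sum_j\lambda_j(r_j-A_j\cdot p)^+\Big\}.
$$
This function is concave, with coordinate slopes in $[0,1]$. For $b\ge0$, it is the DLP value per unit time, because truncating dual prices at one does not increase the dual objective.

Let $b(t)=C(t)/(T-t)$. Capacities are integers, so every acceptance by FR is feasible. The sales process $S$ therefore has intensity $x(t)=y(t)/(T-t)$, and $v^{\rm FR}=\int_0^T\mathbb EV(b(t))\,dt$. Since $Ax(t)\le b(t-)$, integrating $db=(b\,dt-A\,dS)/(T-t)$ gives
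$$
b(t)\ge C/T-X(t),\qquad X(t)=\int_0^t\frac{A\,(dS-x\,ds)}{T-s}.
$$

Define $\bar X$ in the same way, with $d\Lambda-\lambda\,ds$ in place of $dS-x\,ds$. FR depends on the history only through sales. Given $C$ and the whole sales path, the rejected arrivals are therefore Poisson with intensity $\lambda-x$. Thus $\mathbb E[\bar X(t)\mid C,S]=X(t)$.

Let $\tilde C=C-U$, where $U$ is independent and uniform on $[0,1]^m$. Put $\bar V(w)=\mathbb EV(\tilde C/T+w)$. Monotonicity, Jensen's inequality and independence of $\bar X$ from $C$ give
$$
\mathbb EV(b(t))\ge\mathbb E\bar V(-\bar X(t)),\qquad \mathbb EV(C/T)\le\bar V(0)+m/T .
$$

The density of $\tilde C_l/T$ is at most $\phi/\nu_l$. So $\bar V$ is concave and differentiable, and $\partial_l\bar V$ is $(\phi/\nu_l)$-Lipschitz in coordinate $l$. If class $j$ uses $L_j$ resources, then $w-hA_j$ is the average of the points obtained from $w$ by subtracting $L_jh$ in one of those coordinates. Concavity gives
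$$
\bar V(w-hA_j)-\bar V(w)+hA_j\cdot\nabla\bar V(w)\ge-\frac{\phi Lh^2}2\sum_l\frac{A_{lj}}{\nu_l}.
$$

Apply Dynkin's formula with $h=1/(T-s)$, and note that $\sum_{j,l}\lambda_jA_{lj}/\nu_l=m$. We obtain
$$
\bar V(0)-\mathbb E\bar V(-\bar X(t))\le\frac{\phi Lm}{2(T-t)}.
$$
Also, $V(C/T)-V(b(t))\le\sum_j\lambda_j$. Therefore
$$
\mathbb E_C[v^{\rm DLP}-v^{\rm FR}]\le m+\int_0^T\min\Big\{\sum_j\lambda_j,\frac{\phi Lm}{2\tau}\Big\}d\tau=O\big(\phi Lm\log(2+\rho k/m)\big).\qquad∎
$$

## Appendix C. Lemmas

**Lemma 1.** *Let $F:Z\to\mathbb R\cup\{-\infty\}$ be bounded above and somewhere finite. Let $h_1,\dots,h_J$ be bounded real functions on $Z$. Then*
$$
\log\sum_{o\in\{-1,1\}^J}\sup_z\Big\{e^{F(z)}\prod_i\sigma(o_ih_i(z))\Big\}\le\mathbb E_\varepsilon\sup_z\Big\{F(z)+\sum_i\varepsilon_ih_i(z)\Big\}.
$$

*Proof.* First let $J=1$. Put $M_\pm=\sup(F\pm h_1)$, $M=(M_++M_-)/2$ and $x=(M_+-M_-)/2$. Then $F(z)\le M-|h_1(z)-x|$. Since $\log\sigma$ is 1-Lipschitz,
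$$
e^{F(z)}\sigma(\pm h_1(z))\le e^M\sigma(\pm x).
$$
The identity $\sigma(x)+\sigma(-x)=1$ proves this case.

For general $J$, fix $o'=(o_1,\dots,o_{J-1})$ and apply the first case to the last coordinate. The sum over $o_J$ is at most $\sqrt{S_+(o')S_-(o')}$, where
$$
S_\pm(o')=\sup_z\Big\{e^{F(z)\pm h_J(z)}\prod_{i<J}\sigma(o_ih_i(z))\Big\}.
$$
By the Cauchy–Schwarz inequality, the logarithm of the full sum is at most $\frac12\log\sum_{o'}S_++\frac12\log\sum_{o'}S_-$. Apply the induction hypothesis to $F+h_J$ and to $F-h_J$. ∎

**Lemma 2.** *Let the $N_j$ be independent Poisson variables with means $\mu_j$. Suppose a unit change in any coordinate changes $F(N)$ by at most $b\le1$. Then $\log\mathbb Ee^{F(N)-\mathbb EF(N)}\le b^2\sum_j\mu_j$.*

*Proof.* Reveal $N$ through Poisson processes on $[0,1]$, and let $M_t$ be the Doob martingale of $F(N)$. It is a compensated jump process with total jump rate $\sum_j\mu_j$ and jumps of magnitude at most $b$. For $|x|\le b$, we have $e^x-1-x\le b^2$. Hence $\exp(M_t-M_0-tb^2\sum_j\mu_j)$ is a supermartingale. ∎

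**Lemma 3.** *If $X$ has finite variance and $b>0$, then $\mathbb E(X-\mathbb EX-b)^+\le\operatorname{Var}(X)/(4b)$.*

*Proof.* Use $(x-b)^+\le x^2/(4b)$. ∎
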